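# Where the stochastic moving ball approximation method stalls: minuscule polytopes and a sharp relaxation threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Stochastic Moving Ball Approximation (SMBA) method of Singh and Necoara alternates subgradient steps for a convex objective with relaxed projections onto a ball contained in one random smooth convex constraint. Its convergence is known only for relaxation parameters $\beta<1$, which excludes the projection itself. We ask on which configurations the method can stall when $\beta\ge1$. For $\beta=1$ we classify them completely. They are the minuscule orbits of Weyl groups, that is, the vertex sets of products of hypersimplices, cubes, half-cubes, cross-polytopes and two exceptional polytopes with 27 and 56 vertices. For every constraint system without such a configuration, the known convergence rates extend to an interval $\beta\in(0,1+\varepsilon)$. We also prove convergence for all $\beta<2-\rho^2$, where $\rho\in[0,1]$ measures how far the best feasible point is from the centers of its own balls. This threshold is sharp for every $\rho>0$. In particular, every $\beta\in(1,2)$ fails on some strictly feasible quadratically constrained problem in the plane.

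## 1 Introduction

We study the optimization problem

$$
f^*=\min_{x\in\mathcal Y} f(x)\quad\text{subject to}\quad h(x,\xi)\le0\quad\forall\xi\in\Omega, \tag{1}
$$

where $f$ is convex, the functions $h(\cdot,\xi)$ are convex with Lipschitz gradients, and $\mathcal Y\subseteq\mathbb R^n$ is a simple convex set. The index set $\Omega$ may be infinite.

*Motivation.* At any point, a smooth constraint has a quadratic majorant whose zero sublevel set is a ball, possibly empty, lying inside the constraint. The SMBA algorithm of Singh and Necoara [1] samples one constraint per iteration and moves $\beta$ times the way to its ball. If the ball is empty, it moves towards the minimizer of the majorant instead. The analysis in [1] gives rates of order $k^{-1/2}$, up to logarithms, for convex $f$ and of order $k^{-1}$ for strongly convex $f$. It requires $\beta\in(0,1)$, and its constants blow up as $\beta\to1$. The experiments in [1] often favor $\beta=1.96$, and the extension of the theory to $\beta\in[1,2)$ is left open there.

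We approach this range through a different question: *what does a set on which SMBA stalls look like?* Since the constraints are arbitrary smooth convex functions, one might expect no structure. For the exact projection $\beta=1$, however, these sets are rigid and can be listed.

*Related work.* Moving balls were introduced in [2] for a deterministic method with feasible iterates. Most stochastic methods for (1) use halfspaces instead, through Polyak's step with a relaxation in $(0,2)$, see [3, 4, 5] and the recent adaptive schemes in [6]. Such a step never increases the distance to a feasible point. Combettes and Madariaga [7] allow random relaxations above $2$, under a sign condition that preserves this monotonicity on average. When the ball is nonempty, the SMBA step is a Polyak step with a state-dependent relaxation in $(\beta,2\beta]$. For $\beta\ge1$ it can therefore be a reflection or a longer step, and these results do not give its convergence. Steps beyond the reflection are used under Slater's condition in [8, 9] to obtain finite termination, and [9] contains a cycling example without that condition.

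Motzkin and Schoenberg [10] showed that reflections for linear inequalities can remain forever on a sphere around a lower-dimensional feasible set. The closest work to our classification is that of Burchard, Chambers and Dranovski [11], who characterize the families of one-sided linear reflections having dense trajectories on a sphere. We borrow their centroid argument in Lemma 11. Minuscule weights are classical [12], and Green [13] describes them by axioms on finite point configurations. We know of no earlier connection between them and the failure of an optimization method.

*Contributions.* We call a *trap* a minimal compact set of infeasible points that no feasibility step can leave.

(i) For every $\beta\in[1,2)$, traps are the only obstruction to convergence. Almost surely, SMBA either converges to a solution or accumulates on a trap (Theorem 8). Without traps it has the usual rates (Theorem 10).

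(ii) For $\beta=1$, every trap is a translated minuscule orbit, and we give necessary and sufficient conditions on the constraints for such an orbit to be a trap (Theorem 12). Every minuscule orbit occurs, and it can capture the method from an open set of initial points (Proposition 15).

(iii) For given constraints, the range $\beta\in(0,1)$ can be enlarged, for all objectives and initial points, if and only if there is no such orbit. This is the case under Slater's condition and, for finitely many constraints, for almost all choices of the Lipschitz constants (Corollary 13).

(iv) There are no traps when $\beta<2-\rho^2$, where $\rho$ is an eccentricity of the moving balls (Theorem 14). No larger function of $\rho$ is possible (Theorem 16). This answers the question from [1].

*Content.* Section 2 collects the assumptions, and Section 3 recalls SMBA and defines its traps. Section 4 contains the convergence analysis and the classification. Section 5 gives the examples.

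## 2 Notations and assumptions

Let $\mathcal X=\{x\in\mathcal Y:h(x,\xi)\le0\ \forall\xi\in\Omega\}$, with $\emptyset\ne\mathcal X\ne\mathcal Y$, and let $\mathcal X^*$ be the optimal set. We write $d(x)=\operatorname{dist}(x,\mathcal X)$, $(a)_+=\max(a,0)$, and $\Pi$ for Euclidean projection. For a random variable $Z$, we put $\|Z\|_{L^2}=(\mathbb E[Z^2])^{1/2}$. The set $\Omega$ carries a probability $\mathbf P$, and all data are measurable in $\xi$.

**Assumption 1.** The set $\mathcal Y$ is convex and compact, with diameter $D$. The function $f:\mathbb R^n\to\mathbb R$ is convex, its subgradients $\nabla f$ have norm at most $B_f$ on $\mathcal Y$, and for some $\mu\ge0$,

$$
f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac\mu2\|y-x\|^2\quad\forall x,y\in\mathcal Y. \tag{2}
$$

**Assumption 2.** Each $h(\cdot,\xi)$ is convex and has an $L_\xi$-Lipschitz gradient on $\mathbb R^n$, where $0<L_\xi\le L$. Moreover, $\|\nabla h(x,\xi)\|\le B_h$ on $\mathcal Y\times\Omega$.

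**Assumption 3.** There is $c>0$ such that

$$
d^2(x)\le c\,\mathbb E_\xi[(h(x,\xi))_+^2]\quad\forall x\in\mathcal Y. \tag{3}
$$

These are the assumptions of [1], with two changes. We take $\mathcal Y$ compact, which is suggested there to ensure boundedness, and we impose smoothness on all of $\mathbb R^n$. The constants $L_\xi$ are inputs of the algorithm and need not be the smallest ones. We put $\kappa=c\max(B_h,LD)^2$. Since $(h(x,\xi))_+\le B_hd(x)$, we have $\kappa\ge1$.

For $v\in\mathcal Y$ and $\xi\in\Omega$, we abbreviate

$$
\eta=\frac{h(v,\xi)}{L_\xi},\qquad g=\frac{\nabla h(v,\xi)}{L_\xi},\qquad R=\|g\|^2-2\eta. \tag{4}
$$

The moving ball at $v$ is $\{x:\|x-(v-g)\|^2\le R\}$. The same quantities at a feasible point $y$ are denoted $\bar\eta,\bar g,\bar R$.

Finally, we discard indices that sampling cannot see. The *data* of $\xi$, meaning the function $v\mapsto(\eta,g)$, lie in the separable space $C(\mathcal Y;\mathbb R^{n+1})$. We delete the null set of indices whose data are outside the support of the induced distribution. By (3), this does not change $\mathcal X$. Every neighborhood of the data of a remaining index is then sampled with positive probability.

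## 3 Stochastic moving ball approximation algorithm and its traps

If $\eta>0$, then $g\ne0$, because the constraint is convex and feasible. Define

$$
t=\begin{cases}1-\sqrt{(R)_+}/\|g\|,&\eta>0,\\0,&\eta\le0,\end{cases}\qquad z=v-\beta tg,\qquad T_\xi v=\Pi_{\mathcal Y}(z). \tag{5}
$$

In this notation, the method of [1] reads as follows.

> **Algorithm 1 (SMBA).** Choose $x_0\in\mathcal Y$, stepsizes $\alpha_k>0$ and $\beta>0$. For $k\ge0$, draw $\xi_k\sim\mathbf P$ independently and set
> $$v_k=\Pi_{\mathcal Y}(x_k-\alpha_k\nabla f(x_k)),\qquad x_{k+1}=T_{\xi_k}v_k.$$

Note that $\|v_k-x_k\|\le B_f\alpha_k$. If $\beta=1$ and the ball is nonempty, $z$ is the projection of $v$ onto the ball. If $\eta>0$, then $t\in(0,1]$, with $t=1$ exactly when $R\le0$, and (5) gives

$$
2\eta=t(2-t)\|g\|^2+(-R)_+. \tag{6}
$$

The vector $tg$ is a continuous function of $(\eta,g)$; at $g=0$ this follows from $t\le1$. Hence $T_\xi v$ is jointly continuous in $v$, $\beta$ and the data of $\xi$.

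A nonempty compact set $S\subseteq\mathcal Y$ is *invariant* if $T_\xi S\subseteq S$ for all $\xi$. For example, the closure of the set of points reachable from a given point by finitely many maps $T_\xi$ is invariant. A **trap** is an invariant set that is disjoint from $\mathcal X$ and minimal under inclusion. By compactness and Zorn's lemma, every invariant set disjoint from $\mathcal X$ contains a trap. Traps do not depend on $f$. When $f=0$, SMBA started in a trap never leaves it.

We first bound the length of the feasibility step.

**Lemma 4.** *For every $v\in\mathcal Y$,*

$$
\|tg\|\le2d(v)\quad\forall\xi\in\Omega,\qquad\mathbb E_\xi[\|tg\|^2]\ge d^2(v)/\kappa. \tag{7}
$$

*Proof.* Let $\eta>0$. Convexity gives $\eta\le\|g\|d(v)$, and (6) gives $t\|g\|^2\le2\eta$. This proves the first bound. If $R\ge0$, then (6) yields $t\|g\|\ge\eta/\|g\|\ge h(v,\xi)/B_h$. If $R<0$, then $t\|g\|=\|g\|\ge\eta/D\ge h(v,\xi)/(LD)$. The second bound now follows from (3). ∎

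The next inequality retains the terms supplied by smoothness. Both the classification and the threshold come from it.

**Lemma 5.** *Let $v\in\mathcal Y$, $y\in\mathcal X$ and $\eta>0$. Then*

$$
\|T_\xi v-y\|^2\le\|v-y\|^2-\|z-T_\xi v\|^2-\beta t\Delta, \tag{8}
$$

*where*

$$
\Delta=(-R)_++t(2-\beta-t)\|g\|^2+\|g-\bar g\|^2-2\bar\eta. \tag{9}
$$

*If $\beta\ge1$, then also*

$$
\Delta\ge(2-\beta)\|g\|^2-2\langle g,\bar g\rangle+\bar R. \tag{10}
$$

*Proof.* The function $h(\cdot,\xi)/L_\xi$ is convex with $1$-Lipschitz gradient. By [14, Theorem 2.1.5],

$$
\bar\eta\ge\eta+\langle g,y-v\rangle+\tfrac12\|g-\bar g\|^2.
$$

Together with (6), this gives $2\langle g,v-y\rangle-\beta t\|g\|^2\ge\Delta$. Thus $\|z-y\|^2\le\|v-y\|^2-\beta t\Delta$. The projection inequality $\|T_\xi v-y\|^2\le\|z-y\|^2-\|z-T_\xi v\|^2$ yields (8). For (10), use in (9) the relation

$$
t(2-\beta-t)-(1-\beta)=(1-t)(t+\beta-1)\ge0
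$$

and expand $\|g-\bar g\|^2$. ∎

## 4 Convergence analysis of SMBA for $\beta\ge1$

Assumptions 1–3 hold throughout this section. We begin by showing that the feasibility step contracts near $\mathcal X$ for every $\beta\in[1,2)$.

**Lemma 6.** *Let $\gamma\in(0,1]$ and $q=\gamma/(4\kappa)$. There is $d_0\in(0,D]$ such that, for all $\beta\in[1,2-\gamma]$,*

$$
\mathbb E_\xi[d^2(T_\xi v)]\le(1-q)d^2(v)\quad\text{whenever }v\in\mathcal Y,\ d(v)\le d_0. \tag{11}
$$

*If some $y\in\mathcal Y$ satisfies $h(y,\xi)\le-\sigma<0$ for all $\xi$, one may take $d_0=\min\{D,\gamma\sigma/(4LD)\}$.*

*Proof.* Apply Lemma 5 with the feasible point $\Pi_{\mathcal X}(v)$. For a violated constraint there are three cases.

*Case (i):* $t\le\gamma/2$. Then (9) gives $\beta t\Delta\ge\frac\gamma2\|tg\|^2$.

*Case (ii):* $h(\cdot,\xi)\ge0$ on $\mathbb R^n$. Every feasible point minimizes this function, so $\bar g=0$ and $\bar R=0$. Then (10) gives $\beta t\Delta\ge\gamma\|tg\|^2$.

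*Case (iii):* $t>\gamma/2$ and $h(\cdot,\xi)$ takes a negative value. We then call $\xi$ *bad at $v$*. This property does not depend on $\beta$. By (9) and (7),

$$
\beta t\Delta\ge-2\|tg\|^2\ge\tfrac\gamma2\|tg\|^2-10d^2(v).
$$

Taking expectations and using (7), we obtain

$$
\mathbb E_\xi[d^2(T_\xi v)]\le\big(1-2q+10\,\mathbf P(\xi\text{ is bad at }v)\big)d^2(v).
$$

By (7), a bad index satisfies $\|g\|<4d(v)/\gamma$. On the other hand, if $h(\cdot,\xi)$ takes a negative value, its gradient is bounded away from zero on the compact set $\{v\in\mathcal Y:h(v,\xi)\ge0\}$. Hence, along any sequence with $d(v)\to0$, each fixed index is bad only finitely often. By dominated convergence, the probability above tends to zero as $d(v)\to0$, which proves (11).

Under the last hypothesis, convexity gives $\|g\|\ge\sigma/(LD)$ for every violated constraint. Thus no index is bad when $d(v)\le\gamma\sigma/(4LD)$. ∎

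Applying (11) at a minimizer of $d$ over a trap shows that *$d>d_0$ on every trap*.

Until Section 4.2 we take $\gamma=(2-\beta)/2$. Put $u(x)=\min\{d(x),d_0\}$. This function is $1$-Lipschitz and satisfies $u\le d\le(D/d_0)u$ on $\mathcal Y$. By (11) and Minkowski's inequality,

$$
\mathbb E[u^2(v_{k+1})\mid v_k]^{1/2}\le\big(1-q\mathbf 1_{\{d(v_k)\le d_0\}}\big)^{1/2}u(v_k)+B_f\alpha_{k+1}. \tag{12}
$$

As in the analysis of random projections in [15], we treat feasibility and optimality by two coupled recurrences. The second one holds along every trajectory.

**Lemma 7.** *For $\beta\in[1,2)$ and every $x^*\in\mathcal X^*$,*

$$
\|x_{k+1}-x^*\|^2\le(1-\mu\alpha_k)\|x_k-x^*\|^2-2\alpha_k|f(x_k)-f^*|+18d^2(v_k)+7B_f^2\alpha_k^2. \tag{13}
$$

*Proof.* From (2),

$$
\|v_k-x^*\|^2\le(1-\mu\alpha_k)\|x_k-x^*\|^2-2\alpha_k(f(x_k)-f^*)+B_f^2\alpha_k^2.
$$

At $(v_k,\xi_k)$ we have $t\langle g,v_k-x^*\rangle\ge0$ and $\beta\|tg\|\le4d(v_k)$. Hence

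$$
\|x_{k+1}-x^*\|^2\le\|v_k-x^*\|^2+16d^2(v_k).
$$

Since $f(x_k)-f^*\ge-B_fd(x_k)$, replacing $f(x_k)-f^*$ by its absolute value costs at most

$$
4B_f\alpha_kd(x_k)\le4B_f\alpha_k(d(v_k)+B_f\alpha_k)\le2d^2(v_k)+6B_f^2\alpha_k^2.
$$

Combining these estimates gives (13). ∎

We can now show that traps account for every failure of the method.

**Theorem 8.** *Let $\beta\in[1,2)$, $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. Almost surely, either $x_k$ converges to a point of $\mathcal X^*$, or its set of cluster points contains a trap. The second alternative has probability at most*

$$
\frac1{d_0^2}\Big(d^2(v_0)+\frac{3B_f^2}{q}\sum_{k\ge1}\alpha_k^2\Big).
$$

*Proof.* If $d(v_k)\le d_0$, square (12) and use Young's inequality. Otherwise use $u(v_{k+1})\le d_0=u(v_k)$. In both cases,

$$
\mathbb E[u^2(v_{k+1})\mid v_k]\le u^2(v_k)-\frac q2d^2(v_k)\mathbf 1_{\{d(v_k)\le d_0\}}+\frac{3B_f^2}q\alpha_{k+1}^2.
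$$

By the Robbins–Siegmund theorem [16], almost surely $u(v_k)$ converges and the subtracted terms are summable. The limit is therefore $0$ or $d_0$. Taking expectations and summing shows that the probability of the limit $d_0$ obeys the stated bound.

Suppose the limit is $0$. Then $\sum_kd^2(v_k)<\infty$. By (13), $\|x_k-x^*\|$ converges for each $x^*\in\mathcal X^*$, and $\sum_k\alpha_k|f(x_k)-f^*|<\infty$. Thus some cluster point is optimal, and the whole sequence converges to it.

Suppose the limit is $d_0$. The common cluster set $\Lambda$ of $(x_k)$ and $(v_k)$ is then disjoint from $\mathcal X$, so it suffices to show that $\Lambda$ is almost surely invariant. Consider the pairs $(O,O')$ from a countable base of $\mathcal Y$ for which $\inf_{v\in O}\mathbf P(T_\xi v\in O')>0$. By the conditional Borel–Cantelli lemma, the following holds almost surely for all such pairs: if $v_k\in O$ infinitely often, then $x_{k+1}\in O'$ infinitely often.

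Now let $v\in\Lambda$ and $\xi\in\Omega$. By continuity and the support convention, every basic neighborhood $O'$ of $T_\xi v$ forms such a pair with some $O\ni v$. Hence $T_\xi v\in\Lambda$. ∎

In particular, any $\beta\in[1,2)$ succeeds with high probability if the initial point is nearly feasible and the stepsizes are small. For global rates we need a uniform way of reaching the region where (11) holds.

**Lemma 9.** *Suppose that there is no trap for a given $\beta\in[1,2)$.*

*(i) There are $N\ge1$ and $p,\bar\alpha>0$ with the following property. If $\alpha_l\le\bar\alpha$ for all $l\ge k$, then for each $v\in\mathcal Y$ there is $j\le N$ such that*

$$
\operatorname{Prob}\big(d(v_{k+j})<d_0/2\mid v_k=v\big)\ge p.
$$

*(ii) There is no trap for any $\beta'\ge1$ sufficiently close to $\beta$.*

*Proof.* The closure of the set reachable from $v$ is invariant, so it meets $\mathcal X$. Thus a finite sequence of maps $T_\xi$ takes $v$ into the relatively open set $\{d<d_0/2\}$. By continuity, this remains true if the initial point, the intermediate and final points, the data of the indices and $\beta$ are all perturbed by less than some $\varepsilon_v>0$. Indices with such data are drawn with positive probability. Covering $\mathcal Y$ by finitely many of the resulting neighborhoods of initial points proves (i).

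The same cover shows that, for $\beta'$ near $\beta$, every point can reach $\{d<d_0/2\}$. Since $d>d_0$ on every trap for $\beta'\in[1,2-\gamma]$, statement (ii) follows. ∎

Define $S_k=\sum_{j<k}\alpha_j$, $A_k=\sum_{j<k}\alpha_j^2$ and the average point $\hat x_k=S_k^{-1}\sum_{j<k}\alpha_jx_j$.

**Theorem 10.** *Suppose that there is no trap for $\beta\in[1,2)$. Let $\alpha_k\downarrow0$ with $\alpha_{k+1}/\alpha_k\to1$. Then there is a constant $C$ such that, for all $k\ge1$,*

$$
\mathbb E[d^2(x_k)]\le C\alpha_k^2,\qquad\mathbb E[d^2(\hat x_k)]\le C\frac{A_k^2}{S_k^2},\qquad\mathbb E|f(\hat x_k)-f^*|\le C\frac{1+A_k}{S_k}.
$$

*If $\mu>0$ and $\alpha_k=\frac2{\mu(k+1)}$, then also $\mathbb E\|x_k-x^*\|^2\le C/k$.*

*Proof.* Let $k$ be large and condition on $v_k=v$. By (12), each subsequent iteration increases the $L^2$ norm of $u$ by at most $B_f\alpha_k$. If $d(v)\le d_0$, the first iteration also gains the factor $\sqrt{1-q}$. If $d(v)>d_0$, Lemma 9 gives $j\le N$ for which the $L^2$ norm of $u(v_{k+j})$ is at most $\sqrt{1-3p/4}\,u(v)$. Let $\theta<1$ be the larger of these two factors. Removing the conditioning gives

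$$
\|u(v_{k+N})\|_{L^2}\le\theta\|u(v_k)\|_{L^2}+NB_f\alpha_k.
$$

Since $\alpha_k/\alpha_{k+N}\to1$, the ratios $\|u(v_k)\|_{L^2}/\alpha_k$ are bounded. Hence $\|d(v_k)\|_{L^2}$ and $\|d(x_k)\|_{L^2}$ are $\mathcal O(\alpha_k)$. Convexity of $d$ gives $\|d(\hat x_k)\|_{L^2}=\mathcal O(A_k/S_k)$.

Put $r_k=\mathbb E\|x_k-x^*\|^2$. For some constant $C'$, relation (13) becomes

$$
r_{k+1}\le(1-\mu\alpha_k)r_k-2\alpha_k\mathbb E|f(x_k)-f^*|+C'\alpha_k^2.
$$

The third estimate follows by summing this inequality and using

$$
-B_fd(\hat x_k)\le f(\hat x_k)-f^*\le S_k^{-1}\sum_{j<k}\alpha_j|f(x_j)-f^*|.
$$

In the strongly convex case, multiplication by $k(k+1)$ gives $k(k+1)r_{k+1}\le(k-1)kr_k+4C'/\mu^2$. Summing yields $r_k=\mathcal O(1/k)$. ∎

For $\alpha_k$ proportional to $1/\sqrt{k+1}$, the optimality gap is $\mathcal O(k^{-1/2}\ln k)$, as in [1]. It remains to determine when traps exist.

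### 4.1 Classification of the traps for $\beta=1$

For $a\ne0$, write $a^\vee=2a/\|a\|^2$ and let $s_aw=w-\langle w,a^\vee\rangle a$ be the reflection in $a^\perp$. A *root system* in a subspace $E\ne\{0\}$ is a finite spanning set $\Phi\subset E\setminus\{0\}$ such that, for all $a,a'\in\Phi$,

$$
s_a\Phi=\Phi,\qquad\langle a',a^\vee\rangle\in\mathbb Z,\qquad\Phi\cap\mathbb Ra=\{\pm a\}.
$$

Its *Weyl group* $W$ is generated by the reflections $s_a$. By a *minuscule orbit* we mean a $W$-orbit $M\subset E$ that spans $E$ and satisfies

$$
\langle w,a^\vee\rangle\in\{-1,0,1\}\quad\forall w\in M,\ a\in\Phi.
$$

Such an orbit is an orthogonal product of minuscule orbits of the irreducible components of $\Phi$. By the classification of minuscule weights [12, Ch. VIII, §7.3], the possible factors are, up to similarity, the vertex sets in the following table.

| Root system | Polytope | Number of vertices |
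|---|---|---|
| $A_r$ | hypersimplex: vectors in $\{0,1\}^{r+1}$ with $j$ ones, $1\le j\le r$ | $\binom{r+1}{j}$ |
| $B_r$ | cube | $2^r$ |
| $C_r$, $D_r$ | cross-polytope | $2r$ |
| $D_r$ | half-cube | $2^{r-1}$ |
| $E_6$ | Gosset polytope $2_{21}$ | $27$ |
| $E_7$ | Gosset polytope $3_{21}$ | $56$ |
| $E_8$, $F_4$, $G_2$ | none | |

A constraint moves only the points that violate it. The next lemma, a version for finite sets of [11, Lemma 5.1], turns this one-sided action into a symmetry.

**Lemma 11.** *Let $A$ be a set of nonzero vectors that generates a subspace as a convex cone. Let $F$ be a finite set such that $s_aw\in F$ whenever $w\in F$, $a\in A$ and $\langle a,w\rangle>0$. Then $s_aF=F$ for all $a\in A$.*

*Proof.* Let $m=\sum_{w\in F}w$. For $a\in A$, pair each point having $\langle a,w\rangle>0$ with its mirror image. Each pair contributes zero to $\langle a,m\rangle$. Hence $\langle a,m\rangle\le0$, with equality only if every point having $\langle a,w\rangle<0$ is paired. Since $-a$ is a nonnegative combination of elements of $A$, equality holds. ∎

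We now prove the main result.

**Theorem 12.** *Let $\beta=1$ and $S\subseteq\mathcal Y$. Let $I$ be the set of indices whose constraints are violated somewhere on $S$. Then $S$ is a trap if and only if $S=b+M$, where $b\in\mathcal X$, $M$ is a minuscule orbit of a root system $\Phi$ in a subspace $E$, and the following hold.*

*(i) For all $\xi\in I$ and $w\in M$,*

$$
h(b,\xi)=0,\qquad(h(b+w,\xi))_+=(\langle\nabla h(b,\xi),w\rangle)_+.
$$

*(ii) The vectors $a_\xi=\nabla h(b,\xi)/L_\xi$, $\xi\in I$, belong to $\Phi$. They generate $E$ as a convex cone, and their reflections generate the Weyl group of $\Phi$.*

*Proof.* Let $S$ be a trap. Then $I\ne\emptyset$. Fix any $y\in\mathcal X$. We divide the argument into four steps.

*Step 1: each move is both a translation and a reflection.* For $\beta=1$, the four terms in (9) are nonnegative. Thus no $T_\xi$ increases the distance to $y$, and the points of $S$ closest to $y$ form an invariant set. By minimality, $S$ lies on a sphere centered at $y$.

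If $v\in S$ violates constraint $\xi$, then (8) forces $T_\xi v=z$ and $\Delta=0$. Therefore

$$
t=1,\qquad R=0,\qquad g=\bar g,\qquad h(y,\xi)=0.
$$

In particular, the nonzero vector $a_\xi:=g=\bar g$ depends neither on the violating point $v\in S$ nor on $y\in\mathcal X$. We have $T_\xi v=v-a_\xi$, and equality of the distances to $y$ gives $\langle a_\xi,v-y\rangle=\|a_\xi\|^2/2$.

By convexity, $h(x,\xi)\ge L_\xi\langle a_\xi,x-y\rangle$ for all $x$. Consequently, for each $\xi\in I$ and $v\in S$, exactly one of the following holds:

$$
\begin{aligned}
&\langle a_\xi,v-y\rangle\le h(v,\xi)/L_\xi\le0, &&T_\xi v=v;\\
&\langle a_\xi,v-y\rangle=h(v,\xi)/L_\xi=\tfrac12\|a_\xi\|^2, &&T_\xi v=v-a_\xi=y+s_{a_\xi}(v-y).
\end{aligned} \tag{14}
$$

We call the second alternative a *move*.

*Step 2: $S$ is finite.* Let $E=\operatorname{span}\{a_\xi:\xi\in I\}$. By minimality, the points reachable from any $v\in S$ are dense in $S$. Hence $S\subset v+E$. Also, each $\xi\in I$ is violated on a nonempty relatively open subset of $S$, which can be reached from every point of $S$. We can therefore choose a finite sequence of moves starting at $v$, with indices $\zeta_1,\dots,\zeta_l$, such that the vectors $a_{\zeta_j}$ span $E$.

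Let $v'\in S$ be sufficiently close to $v$. By continuity and induction, the same indices give a sequence of moves from $v'$, and the difference between the two trajectories remains $v'-v$. Applying the second line of (14) to both trajectories gives $\langle a_{\zeta_j},v'-v\rangle=0$ for all $j$. Since $v'-v\in E$, we get $v'=v$. Thus the compact set $S$ is discrete, hence finite.

Every point of $S$ is now reachable from every other, so each move belongs to a closed walk. Therefore each $-a_\xi$ is a sum of vectors $a_\zeta$ with $\zeta\in I$. These vectors thus generate $E$ as a convex cone.

*Step 3: the root system.* By (14) and Lemma 11, the group $W$ generated by the reflections $s_{a_\xi}$ preserves $S-y$. It acts transitively, because moves are reflections. Let $b$ be the centroid of $S$ and put $M=S-b\subset E$. The vector $b-y$ is fixed by $W$, so it is orthogonal to $E$. Hence $M$ is a $W$-orbit. It spans $E$, because each $a_\xi$ lies in $M-M$.

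Set $\Phi=W\{a_\xi:\xi\in I\}$. This set is contained in $M-M$, so it is finite. For $a\in\Phi$, the reflection $s_a$ is conjugate to a generator of $W$. It therefore belongs to $W$ and preserves $\Phi$.

By (14), the only positive value of $\langle w,a_\xi^\vee\rangle$ on $M$ is $1$, and it is attained. By symmetry, for every $a\in\Phi$ the values of $\langle w,a^\vee\rangle$ on $M$ lie in $\{-1,0,1\}$ and include $1$. Since $\Phi\subset M-M$, all the numbers $\langle a',a^\vee\rangle$ with $a,a'\in\Phi$ are integers. If $a$ and $\lambda a$ belong to $\Phi$, choose $w\in M$ with $\langle w,a^\vee\rangle=1$. Then $\langle w,(\lambda a)^\vee\rangle=1/\lambda$, so $\lambda=\pm1$. Thus $\Phi$ is a root system with Weyl group $W$, and $M$ is a minuscule orbit.

*Step 4: the center is feasible.* The point $b$ belongs to $\mathcal Y$ and does not depend on $y$. We may therefore choose $y=\Pi_{\mathcal X}(b)$. For $\lambda\in(0,1]$, put $y_\lambda=y+\lambda(b-y)$, so that $d(y_\lambda)=\lambda\|b-y\|$.

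If $\xi\notin I$, convexity gives $h(y_\lambda,\xi)\le0$. If $\xi\in I$, then $h(y,\xi)=0$ and $\nabla h(y,\xi)\perp b-y$, so $h(y_\lambda,\xi)\le\frac L2\lambda^2\|b-y\|^2$. By (3),

$$
\lambda\|b-y\|\le\tfrac12\sqrt c\,L\lambda^2\|b-y\|^2.
$$

Letting $\lambda\to0$ gives $b=y$. Statement (i) is now (14), and (ii) was proved in Steps 2 and 3.

*Converse.* Let $S=b+M$ satisfy (i) and (ii). If $v=b+w$ violates constraint $\xi$, then $\langle w,a_\xi^\vee\rangle=1$. By (i), the convex function $h(\cdot,\xi)$ agrees at $v$ with its linearization at $b$. Thus $v$ minimizes their difference, and $g=a_\xi$. Moreover, $\eta=\|a_\xi\|^2/2$, so $R=0$ and $T_\xi v=b+s_{a_\xi}w\in S$. Hence $S$ is invariant.

By (ii), every $w\in M$ has a positive inner product with some $a_\xi$, so $S\cap\mathcal X=\emptyset$. Finally, if $S'\subseteq S$ is invariant, Lemma 11 shows that $S'-b$ is $W$-invariant. Therefore $S'=S$. ∎

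For example, in the plane a trap is the vertex set of a segment, an equilateral triangle or a rectangle, whatever the constraints are. The classification also tells us exactly when the range of $\beta$ in [1] can be enlarged.

**Corollary 13.** *For given $\mathcal Y$, constraints, constants $L_\xi$ and distribution $\mathbf P$, the following are equivalent.*

*(a) No set $b+M\subseteq\mathcal Y$ satisfies the conditions of Theorem 12.*

*(b) There is $\varepsilon>0$ such that the estimates of Theorem 10 hold for every $\beta\in[1,1+\varepsilon)$, every convex objective and every $x_0\in\mathcal Y$.*

*(c) For $\beta=1$ and $f=0$, we have $d(x_k)\to0$ in probability from every $x_0\in\mathcal Y$.*

*They hold if Slater's condition holds, if $\mathcal X$ has an interior point, or if all constraints are strictly convex. When $\Omega$ is finite, they hold for Lebesgue-almost every admissible vector $(L_\xi)_{\xi\in\Omega}$, with no further condition.*

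*Proof.* Theorem 12, Lemma 9(ii) and Theorem 10 show that (a) implies (b). Clearly (b) implies (c). Starting in a trap shows that (c) implies (a).

Suppose that a trap exists, and let $\xi\in I$. By Step 1, $h(\cdot,\xi)$ vanishes on $\mathcal X$, which excludes Slater's condition. The second line of (14) holds for every $y\in\mathcal X$, so $\mathcal X$ lies in a hyperplane. The equality $g=\bar g$ at two distinct points excludes strict convexity.

Finally, fix $y\in\mathcal X$. A closed walk in a trap gives

$$
\sum_\xi n_\xi\frac{\nabla h(y,\xi)}{L_\xi}=0
$$

with nonnegative integers $n_\xi$ and at least one nonzero summand. For finite $\Omega$, this confines $(1/L_\xi)_\xi$ to a countable union of proper subspaces. ∎

### 4.2 Convergence of SMBA under over-relaxation

We now determine how far $\beta$ can be increased. A feasible point $y$ belongs to each of its own moving balls. Such a ball has radius $\sqrt{\bar R}$, and its center is at distance $\|\bar g\|$ from $y$. With the convention $0/0=0$, define the *eccentricities*

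$$
\rho(y)=\sup_{\xi\in\Omega}\frac{\|\bar g\|}{\sqrt{\bar R}}
=\sup_{\xi\in\Omega}\frac{\|\nabla h(y,\xi)\|}{\sqrt{\|\nabla h(y,\xi)\|^2-2L_\xi h(y,\xi)}},
\qquad\rho=\inf_{y\in\mathcal X}\rho(y).
$$

We always have $\rho\in[0,1]$. For finitely many constraints, Slater's condition gives $\rho<1$.

**Theorem 14.** *If $1\le\beta<2-\rho^2$, there is no trap. Hence SMBA converges almost surely to a solution for the stepsizes of Theorem 8, and it has the rates of Theorem 10.*

*Suppose moreover that $y\in\mathcal Y$ satisfies $h(y,\xi)\le-\sigma<0$ for all $\xi$, and that $\gamma:=2-\beta-\rho(y)^2>0$. Put*

$$
d_0=\min\Big\{D,\frac{\gamma\sigma}{4LD}\Big\},\qquad\omega=\frac{\gamma d_0^2}{8\kappa D^2}.
$$

*Then, for arbitrary positive stepsizes,*

$$
\|d(v_k)\|_{L^2}\le\frac{3D}{d_0}\Big((1-\omega)^kd(v_0)+B_f\sum_{j=1}^k(1-\omega)^{k-j}\alpha_j\Big). \tag{15}
$$

*Proof.* Choose $y\in\mathcal X$ with $\gamma=2-\beta-\rho(y)^2>0$. By (10),

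$$
\Delta\ge(2-\beta)\|g\|^2-2\rho(y)\|g\|\sqrt{\bar R}+\bar R
=\gamma\|g\|^2+\big(\rho(y)\|g\|-\sqrt{\bar R}\big)^2.
$$

Since $\beta\ge1\ge t$, relation (8) gives

$$
\|T_\xi v-y\|^2\le\|v-y\|^2-\gamma\|tg\|^2\quad\forall v\in\mathcal Y,\ \xi\in\Omega. \tag{16}
$$

If a trap existed, its point closest to $y$ would violate a constraint and be moved strictly closer to $y$. This contradicts invariance.

To prove (15), define $u$ with the stated $d_0$ and set

$$
\Psi(x)=u(x)\sqrt{D^2+\|x-y\|^2}.
$$

On $\mathcal Y$, this function is $3D$-Lipschitz and satisfies $d_0d(x)\le\Psi(x)\le3Dd(x)$.

If $d(v)\le d_0$, the second factor does not increase under $T_\xi$, by (16). Lemma 6 then gives

$$
\mathbb E_\xi[\Psi^2(T_\xi v)]\le\Big(1-\frac\gamma{4\kappa}\Big)\Psi^2(v).
$$

If $d(v)>d_0$, the first factor cannot increase. From (16) and (7),

$$
\mathbb E_\xi[\Psi^2(T_\xi v)]\le d_0^2\Big(D^2+\|v-y\|^2-\frac{\gamma d_0^2}\kappa\Big)\le\Big(1-\frac{\gamma d_0^2}{2\kappa D^2}\Big)\Psi^2(v).
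$$

Both contraction factors are at most $1-2\omega\le(1-\omega)^2$. Therefore

$$
\|\Psi(v_{k+1})\|_{L^2}\le(1-\omega)\|\Psi(v_k)\|_{L^2}+3DB_f\alpha_{k+1},
$$

and iteration proves (15). ∎

Inserting (15) into (13) makes the constants in Theorem 10 explicit in this case. They depend on the dimension and on the number of constraints only through the displayed parameters. The algorithm does not need to know $y$.

## 5 Examples and sharpness

### 5.1 Every minuscule orbit is a trap

A simple instance is the consensus system $x^{(1)}\le x^{(2)}\le\dots\le x^{(n)}\le x^{(1)}$ on $\mathcal Y=[0,1]^n$, with $h(x,i)=x^{(i)}-x^{(i+1)}$ and $L_i=\beta=1$. At a binary vector, a violated constraint has $\eta=1$ and $\|g\|^2=2$. Hence $R=0$, and the step replaces the adjacent entries $(1,0)$ by $(0,1)$. With $f=0$ and a nonconstant binary initial point, SMBA is thus the totally asymmetric exclusion process on a ring. It moves forever among the vertices of a hypersimplex.

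The next construction realizes all the orbits, uses the smallest Lipschitz constants, and does not require a special initial point.

**Proposition 15.** *Let $M$ be a minuscule orbit of a root system $\Phi$ in $\mathbb R^n$. Let $\mathcal Y$ be a closed ball containing $M$ in its interior. Sample uniformly from the constraints*

$$
h(x,a)=\langle a,x\rangle+\tfrac12\operatorname{dist}^2(x,\operatorname{conv}M),\qquad L_a=1,\qquad a\in\Phi.
$$

*Then Assumptions 2 and 3 hold, $\mathcal X=\{0\}$, and $M$ is a trap for $\beta=1$. For $f=0$, there is a nonempty open set of initial points from which SMBA enters $M$ with positive probability.*

*Proof.* The gradient $a+x-\Pi_{\operatorname{conv}M}(x)$ is $1$-Lipschitz. The centroid of $M$ is fixed by $W$, so it is $0$, and $0$ is feasible. Since $\Phi=-\Phi$ spans $\mathbb R^n$, the function $\mathbb E_a[(\langle a,x\rangle)_+^2]$ is a positive definite quadratic form. Together with $h(x,a)\ge\langle a,x\rangle$, this proves $\mathcal X=\{0\}$ and (3). Theorem 12 applies with $b=0$ and $I=\Phi$.

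Each $w\in M$ is a vertex of $\operatorname{conv}M$, so the normal cone at $w$ has nonempty interior. Let $x_0=w+\nu\in\mathcal Y$ with $\nu$ in this cone. Choose $a\in\Phi$ with $\langle w,a^\vee\rangle=1$. Since $w-a\in M$, we have $\langle a,\nu\rangle\ge0$. At $x_0$,

$$
g=a+\nu,\qquad\eta=\tfrac12\|a\|^2+\langle a,\nu\rangle+\tfrac12\|\nu\|^2=\tfrac12\|g\|^2>0.
$$

Thus $R=0$ and $T_ax_0=w-a\in M$. ∎

### 5.2 The threshold $2-\rho^2$ is sharp

**Theorem 16.** *Let $\rho\in(0,1]$ and $2-\rho^2\le\beta<2$. There is a problem with two constraints on the real line that satisfies Assumptions 1–3, has eccentricity $\rho$, and has a trap. Moreover:*

*(i) For $f=0$ and a suitable distribution $\mathbf P$, even the average points satisfy $\liminf_k\mathbb E[d(\hat x_k)]>0$ whenever $\sum_k\alpha_k=\infty$.*

*(ii) If $\beta>2-\rho^2$, there is a strongly convex quadratic objective for which, with uniform sampling and $\alpha_k=\frac2{\mu(k+1)}$, the iterates stay bounded away from $\mathcal X$ with positive probability.*

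*Proof.* Define

$$
H(s)=\begin{cases}0,&s\le0,\\s^2/2,&0\le s\le1/\rho,\\s/\rho-1/(2\rho^2),&s\ge1/\rho,\end{cases}
\qquad h(x,\pm)=H(\rho\pm x)-\tfrac12,\qquad L_\pm=1.
$$

Put

$$
e_0=\frac{2-\rho^2}{2\rho},\qquad e=\frac\beta{2\rho},\qquad\mathcal Y=[-e,e],\qquad x_0=e.
$$

Then $e\ge e_0>1-\rho$ and $\mathcal X=[-(1-\rho),1-\rho]$. Convexity gives $h(x,\pm)\ge\pm x-(1-\rho)$, so (3) holds for any positive sampling probabilities $p_\pm$. At each $y\in\mathcal X$, both balls have $\bar R=1$, and $|\bar g|=(\rho\pm y)_+$. Thus $\rho(y)=\rho+|y|$, and the eccentricity is $\rho$.

For $v\in[e_0,e]$, the constraint $-$ is satisfied. For the constraint $+$ we have

$$
g=\frac1\rho,\qquad\eta=\frac1{2\rho^2}+\frac{v-e_0}\rho.
$$

Hence $R\le0$ and $z=v-\beta/\rho\le-e$. Therefore

$$
T_-v=v,\qquad T_+v=-e\qquad\forall v\in[e_0,e], \tag{17}
$$

and the symmetric statement holds on $[-e,-e_0]$. In particular, $\{-e,e\}$ is a trap.

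(i) For $f=0$ and $k\ge1$, the point $x_k$ equals $e$ with probability $p_-$ and $-e$ with probability $p_+$. Hence $\mathbb E[\hat x_k]\to(p_--p_+)e$. This limit is infeasible when $p_-$ is close to $1$, and Jensen's inequality proves the claim.

(ii) Now $e>e_0$. Take $f(x)=\frac12(x-e)^2$, so that $B_f=2e$ and $\alpha_k=2/(k+1)$. Put $\ell_k=\lceil2\log_2k\rceil+1$, and choose $k_0\ge2$ such that $2e\ell_k\alpha_k\le e-e_0$ for all $k\ge k_0$.

Consider the event that $\xi_k=-$ for all $k<k_0$ and that, for every $k\ge k_0$, both indices occur among $\xi_k,\dots,\xi_{k+\ell_k-1}$. Its probability is at least

$$
2^{-k_0}\Big(1-\sum_{k\ge2}k^{-2}\Big)>0.
$$

On this event, $x_{k_0}=e$. If $x_k$ is an endpoint of $\mathcal Y$ and $k\ge k_0$, the violated constraint is drawn within $\ell_k$ iterations. Until then, the objective steps move the point by at most $e-e_0$. By (17) and its symmetric counterpart, that draw sends the iterate to the opposite endpoint. By induction, $|x_k|\ge e_0$ for all $k$. ∎

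The failure also occurs in the class of quadratically constrained problems tested in [1]. For $\beta\in(1,2)$, take $\mathcal Y=[-1,1]^2$ and

$$
h(x,\pm)=\pm x^{(1)}+\tfrac12(x^{(2)})^2-\sigma,\qquad L_\pm=1,\qquad0<\sigma\le\frac{\beta-1}2.
$$

The origin is strictly feasible. Moving $x$ towards it gives $d(x)\le(D/\sigma)\max_\pm(h(x,\pm))_+$, so (3) holds. At $(\beta/2,0)$, the violated constraint has $g=(1,0)$ and $\eta\ge1/2$, so the step leads to $(-\beta/2,0)$. By symmetry, these two points form a trap. For $\beta=1.96$, this happens for every $\sigma\in(0,0.48]$.

## 6 Conclusions

We have described where SMBA can stall beyond the range $\beta<1$. For the exact projection onto the moving ball, the traps are the minuscule orbits of Weyl groups. Every constraint system without such an orbit admits some over-relaxation with the usual rates. The largest range guaranteed by the eccentricity of the balls is $\beta<2-\rho^2$.

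The criterion in Corollary 13 concerns convergence for all convex objectives. We have not decided whether, at $\beta=1$, a strongly convex objective always pushes the iterates out of a minuscule trap. Theorem 16 shows that strong convexity gives no such protection for $\beta>1$.
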